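# Factors of Generalized Depth-3 Arithmetic Circuits with Bounded Top Fan-in

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe how a polynomial computed by a depth-3 circuit with $k$ multiplication gates can factor. The description holds in every characteristic, and it covers the generalized depth-3 circuits of Karnin and Shpilka. For circuits of degree $d$ we prove the following.

1. Every factor of a $\Sigma\Pi\Sigma(k)$ circuit has a generalized depth-3 circuit with $O(d^k)$ gates, whose non-linear terms depend on $O(k^3\log kd)$ linear functions. For constant $k$, every factor therefore has an ordinary *depth-3* circuit of quasi-polynomial size. Very small fields may first have to be extended.
2. There are $O(k^3\log kd)$ linear forms such that, once they are regarded as coefficients, the circuit factors exactly as if all its other linear functions were independent variables. The logarithmic dependence on $d$ is necessary.

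Earlier closure theorems for bounded depth circuits increase the depth. In small characteristic they only give a circuit for a power of the factor.

Both results come from an irreducibility criterion that depends on neither the degree nor the field. It says that a circuit has an unexpected factorization only if some multiplicative relation among its gates appears on an affine subspace of codimension $O(k)$.

## 1 Introduction

Karnin and Shpilka [KS09] attach a canonical representation to a depth-3 circuit with few multiplication gates. Gates that differ in a low rank set of linear functions are merged, and the resulting generalized gates are far from each other. The representation is unique because distant gates satisfy no unexpected *linear* relations.

In this work we ask the multiplicative version of this question. Can a sum of distant gates factor for a reason that is not visible in the circuit? In particular, is a factor of a generalized depth-3 circuit again a small generalized depth-3 circuit?

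Some factorizations are visible. If $A$ and $B$ are products of linear functions, then $A^2-B^2$ factors whatever those functions are. Others depend on linear relations among the functions. For instance, $\prod_i(x_i+y)-\prod_i(x_i+z)$ is divisible by $y-z$. Likewise, Pascal's theorem says that for the sides of a hexagon inscribed in a conic, some combination of $\ell_1\ell_3\ell_5$ and $\ell_2\ell_4\ell_6$ is the conic times a line. We show that one subspace of logarithmic dimension accounts for all factorizations of the second kind.

### 1.1 Depth-3 circuits

By a linear function we mean a polynomial of degree one, and by a linear form a homogeneous one. Following [KS09], a $\Sigma\Pi\Sigma(k,d,\rho)$ circuit is an expression

$$f=\sum_{i=1}^k M_i=\sum_{i=1}^k\Big(\prod_j L_{i,j}\Big)\cdot h_i(\tilde L_{i,1},\dots,\tilde L_{i,\rho}).$$

Here the $L_{i,j}$ and $\tilde L_{i,j}$ are linear functions, the $h_i$ are arbitrary polynomials, and $\deg M_i\le d$. The case $\rho=0$ gives the ordinary $\Sigma\Pi\Sigma(k)$ circuits. For two ordinary gates, the distance $\Delta(M_1,M_2)$ is the rank of the homogeneous parts of the linear functions that remain after dividing by the gcd.

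### 1.2 Statement of our results

Throughout the paper we put

$$\rho^*=k\rho+\lceil 8k^3\log_2(2kd)\rceil .$$

**Theorem 1.** *Let $f\neq0$ be computed by a $\Sigma\Pi\Sigma(k,d,\rho)$ circuit over a field $\mathbb F$ with $|\mathbb F|>2d$. Then every factor of $f$ is computed by a $\Sigma\Pi\Sigma(k^*,2d,\rho^*)$ circuit over $\mathbb F$, where $k^*=(2d+1)\binom{d+k-1}{k-1}$. It is also computed by an ordinary depth-3 circuit of degree at most $2d$ with at most $k^*(d+1)^{\rho^*}$ gates.*

For constant $k$ and $\rho=O(\log d)$ the last bound is $d^{O(\log d)}$. We do not know whether it can be made polynomial. We derive Theorem 1 from an exact description of the factors. For an integer vector $a$ we write $\ell^a=\prod_j\ell_j^{a_j}$.

**Theorem 2.** *Let $f\ne0$ be computed by a $\Sigma\Pi\Sigma(k,d,\rho)$ circuit over any field $\mathbb F$. There are linearly independent linear forms $u=(u_1,\dots,u_r)$, with $r\le\rho^*$, such that all the non-linear terms $h_i$ lie in $\mathbb F[u]$ and the following holds.*

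*Let $\ell_1,\dots,\ell_N$ be the functions $L_{i,j}$ outside $\mathbb F[u]$, listed once up to scalars. Write $f=\sum_i c_i(u)\ell^{a_i}$. Replace each $\ell_j$ by a new variable $T_j$ and factor the result:*

$$\hat f=\sum_{i=1}^k c_i(u)T^{a_i}=c(u)\prod_i\hat g_i(u,T)^{m_i},$$

*where the $\hat g_i$ are non-associate irreducible polynomials that involve $T$. Then*

$$\hat g_i(u,\ell)=\Pi_i(u)\cdot g_i,$$

*where each $\Pi_i$ is a (possibly empty) product of linear functions, and the $g_i$ are non-associate irreducible polynomials outside $\mathbb F[u]$.*

Thus the factorization of $f$ can be read from that of a $k$-sparse polynomial. The main step in the proof is an irreducibility criterion, for which we need a definition.

Let $K$ be algebraically closed, and let $\ell_1,\dots,\ell_N\in K[x_1,\dots,x_n]$ be pairwise non-proportional linear functions. A *flat* is a non-empty affine subspace of $K^n$. The *trace* $\operatorname{tr}_L(\ell^a)$ on a flat $L$ is obtained by deleting the factors that vanish identically on $L$ and restricting the others to $L$.

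A lattice $\Lambda\subseteq\mathbb Z^N$ is *$c$-robust* if $\operatorname{tr}_L(\ell^a)$ is non-constant for every $0\ne a\in\Lambda$ and every flat $L$ of codimension at most $c$. It is *saturated* if $\mathbb Z^N/\Lambda$ is torsion free.

**Theorem 3.** *Let $\Lambda$ be a saturated $(4s+1)$-robust lattice with basis $\lambda_1,\dots,\lambda_s$, and let $\phi_i=\ell^{\lambda_i}$. If $P\in K[t_1^{\pm1},\dots,t_s^{\pm1}]$ is irreducible, then $P(\phi_1,\dots,\phi_s)$ is irreducible in $K[x][1/\ell_1\cdots\ell_N]$. Non-associate irreducible polynomials have non-associate images.*

We give two applications of Theorem 2. The first is a rank bound for factorizations. The second is a depth-3 version of the Erdős–Rényi conjecture on sparse powers, which Schinzel proved for sparse polynomials [Sch87].

**Corollary 4.** *Let $M_1,M_2$ be coprime products of at most $d$ linear functions over any field, and assume that the multiplicities of their linear factors have no common divisor. If $\Delta(M_1,M_2)>\lceil64\log_2(4d)\rceil$, then $M_1+M_2$ has at most one non-linear irreducible factor, counted with multiplicity.*

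**Corollary 5.** *There is a function $\kappa$ such that, in characteristic zero, if $m\geq 2$ and $g^m$ has a $\Sigma\Pi\Sigma(k,d,\rho)$ circuit, then $g$ has a $\Sigma\Pi\Sigma(\kappa(k),d,\rho^*)$ circuit.*

### 1.3 Related works

Kaltofen [Kal89] proved that factors of small circuits have small circuits. For bounded depth, partial results were obtained in [DSY09, Oli16, CKS19]. Bhattacharjee et al. [BKR+25] then showed that, in zero or large characteristic, factors of depth-$D$ circuits have polynomial size circuits of depth $D+O(1)$. See [BKR+26] for the algorithmic side. In small characteristic $p$, their theorem gives a circuit for a $p^j$-th power of the factor.

That result allows any top fan-in and has a better size bound than Theorem 1, but it does not stay at depth three. As far as we know, the best previous depth-3 bound for our factors came from general depth reduction [GKKS16]. It is exponential in $\sqrt d$ and was proved in characteristic zero. For factors of sparse polynomials see [BSV20, CS26].

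The additive counterparts of our theorems are the rank bounds for depth-3 identities [DS06, SS11, SS13]. The closest in spirit is the matching-nucleus theorem of Saxena and Seshadhri [SS13], by which the gates of a minimal identity agree modulo fewer than $k^2$ linear forms. Theorem 3 draws a similar conclusion from a factorization. Rank bounds cannot be applied to an identity $f=gh$, since nothing is known in advance about circuits for $g$ and $h$.

In arrangement theory, the products $\ell^a$ are called master functions. Pereira and Yuzvinsky [PY08] bound the rank of a complex pencil with three members that split into linear factors. Cohen, Denham, Falk and Varchenko [CDFV10] test algebraic dependence of master functions by orders of vanishing along nested flats, and Lemma 2.5 uses the same principle. The model for Theorem 2 is the Ritt–Gourin theory [Rit27, Gou30], which reduces factoring exponential sums to factoring polynomials.

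### 1.4 Our techniques

The isolation lemma of [KS09] restricts a circuit to a subspace on which only one gate survives. We take initial forms along the subspace instead, because these are multiplicative and never vanish. Along a flat $L=\{y=0\}$, each gate degenerates to a product $\phi'(y)\phi''(z)$ in *disjoint* sets of variables. For such products we can determine all factors directly.

We then glue this local information over the flats inside one isolating flat. It remains to show that flats of small codimension detect everything. We do this with a valuation that is trivial on the gates and on the factor. By a dimension count, only $O(k)$ independent linear functions can have positive value. The passage between valuations and initial forms is standard in tropical geometry [BG84, MS15].

Finally, we make an arbitrary circuit robust by repeatedly turning the linear forms of a violating flat into coefficients. A doubling argument, in the spirit of [SS11], shows that this stops after $O(k^2\log kd)$ rounds.

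### 1.5 Organization

Section 2 collects facts about initial forms and robust lattices. Section 3 determines the functions that are algebraic over the gates. Theorem 3 is proved in Section 4, and Theorems 1 and 2 in Section 5. Section 6 contains the corollaries and examples that limit the parameters.

## 2 Preliminaries

In Sections 2–4, $K$ is algebraically closed of characteristic $p\ge0$. We set

$$E=K(x_1,\dots,x_n),\qquad \mathcal O=K[x][1/\ell_1\cdots\ell_N],\qquad H_j=\{\ell_j=0\}.$$

The units of $\mathcal O$ are the non-zero multiples of the $\ell^a$, and we call them *monomials*. We fix a lattice $\Lambda$ of rank $s$, not necessarily saturated, and the tuple $\phi=(\phi_1,\dots,\phi_s)$ given by a basis.

A tuple is *independent* if it is algebraically independent over $K$. We write $g\sim_\psi h$ if $g/h$ is algebraic over $K(\psi)$. The field generated by all roots of the $\phi_i$ is denoted $K(\phi^{1/\infty})$.

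An element $g\in\mathcal O$ is *vertical* if $gh=P(\phi)\neq0$ for some $h\in\mathcal O$ and some Laurent polynomial $P$. Monomials are vertical, and so are products of vertical elements.

### 2.1 Initial forms

A *weighting* $\omega$ is an affine coordinate system together with a real weight for each coordinate. Constants have weight $0$. For a non-zero polynomial $g$, let $\omega(g)$ be the least weight of a term, and let $\operatorname{in}_\omega g$ be the sum of the terms of that weight. Then $\omega$ extends to a valuation of $E$, and $\operatorname{in}_\omega$ to a multiplicative map on $E^*$.

Suppose that $\operatorname{in}_\omega w$ is independent, for a tuple $w$. If $P\ne0$ is a Laurent polynomial, then the terms of least weight in $P(w)$ cannot cancel. Hence

$$\operatorname{in}_\omega P(w)=P_0(\operatorname{in}_\omega w)\tag{1}$$

for a non-empty sub-sum $P_0$ of $P$. In particular $w$ is independent. Applying this remark to a longer tuple gives the following.

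**Lemma 2.1.** *If $\psi=\operatorname{in}_\omega w$ is independent and $g\in E^*$ is algebraic over $K(w)$, then $\operatorname{in}_\omega g$ is algebraic over $K(\psi)$.*

For a flat $L$, choose coordinates $(y,z)$ with $L=\{y=0\}$, and give weight $1$ to $y$ and weight $0$ to $z$. We denote the resulting maps by $\operatorname{ord}_L$ and $\operatorname{in}_L$. Intrinsically, $\operatorname{in}_L$ is the leading form in the graded ring of the ideal of $L$. So statements about algebraic dependence of such initial forms do not depend on the coordinates. For a monomial $B$,

$$\operatorname{in}_LB=B'(y)\,B''(z),\tag{2}$$

where $B'$ is the product of the factors that vanish on $L$ and $B''=\operatorname{tr}_LB$.

The next lemma replaces an arbitrary valuation by a weighting.

**Lemma 2.2.** *Let $\nu:E^*\to\mathbb Z$ be a valuation that is trivial on $K$. There is an integer weighting $\omega$ with $\omega=\nu$ on linear functions and $\omega\le\nu$ on $\mathcal O$.*

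*Moreover, let $w$ be an independent tuple in $\mathcal O$ with $\omega(w_i)=\nu(w_i)$ for all $i$. If the $\nu$-value of every non-zero polynomial in $w$ is the least value of its terms, then $\operatorname{in}_\omega w$ is independent.*

*Proof.* Filter the polynomials of degree at most one by the subspaces $\{\nu\ge a\}$. Choose a basis adapted to this filtration that contains $1$. The other basis elements form a coordinate system, and we weight them by $\nu$. Then $\omega=\nu$ on linear functions. The ultrametric inequality gives $\omega\le\nu$ on polynomials, and hence on $\mathcal O$.

If $\operatorname{in}_\omega w$ satisfied a relation, it would satisfy a relation $S$ whose terms all have the same weight $e$. Then $\omega(S(w))>e=\nu(S(w))$, which is impossible. ∎

**Lemma 2.3.** *Let $w=(w_1,\dots,w_r)$ be either $\phi$, or $(\phi,g)$ with $g$ vertical. Let $y_1,\dots,y_q$ be linear functions, $q\geq 1$, such that $(w,y)$ is independent. Then there is an integer weighting $\omega$ such that:*

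1. *$\omega(w_i)=0$ for all $i$, and $\operatorname{in}_\omega w$ is independent.*
2. *The coordinates of positive weight define a flat $L\subseteq\{y=0\}$ of codimension at most $q+r$.*

*Proof.* Complete $(w,y)$ to a transcendence basis of $E$ by a set $z$ of $n-q-r$ variables. On $K(w,z)(y)$ take the order of vanishing at $y=0$. Extend it to the finite extension $E$, and rescale to get an integer valuation $\nu$. It is trivial on $K(w,z)$, and $\nu(y_i)>0$. Let $\omega$ be given by Lemma 2.2.

The polynomials of degree at most one with positive value form a subspace. It contains the $y_i$ and meets $\operatorname{span}(1,z)$ only in $0$. Its dimension is therefore at most $q+r$, which proves the second claim.

Since the $\phi_i$ are monomials, $\omega(\phi_i)=0$. If $w$ contains $g$ and $gh=P(\phi)$, then

$$0\le\omega(g)+\omega(h)\le\nu(g)+\nu(h)=0,$$

so $\omega(g)=\nu(g)=0$. Independence now follows from Lemma 2.2. ∎

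Two weightings in the same coordinates are *compatible* if they do not order any two of $1,x_1,\dots,x_n$ in strictly opposite ways. In that case the initial form of a linear function under $\theta\omega+(1-\theta)\omega'$ is the same for all $0<\theta<1$, and it is homogeneous for both weightings.

**Lemma 2.4.** *Let $\omega,\omega'$ be compatible, and write $\operatorname{in}_\theta$ for the initial form under $\theta\omega+(1-\theta)\omega'$. Assume that $\psi=\operatorname{in}_\theta\phi$, $0<\theta<1$, is independent. If $g$ is vertical, then all the $\operatorname{in}_\theta g$ with $0<\theta<1$ are equivalent under $\sim_\psi$. They include $\operatorname{in}_\omega\operatorname{in}_{\omega'}g$ and $\operatorname{in}_{\omega'}\operatorname{in}_\omega g$.*

*Proof.* Fix $\theta$, let $gh=P(\phi)$, and put $\bar g=\operatorname{in}_\theta g$ and $\bar h=\operatorname{in}_\theta h$. By (1), $\bar g\bar h=P_0(\psi)$.

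Substitute $x_i\mapsto\epsilon^{\omega(x_i)}x_i$. In all our applications $\omega$ has integer weights, and we assume this here. The denominators of $\bar g$ and $\bar h$ are $\omega$-homogeneous, so both become Laurent polynomials in $\epsilon$ over $E$. Their product has coefficients in $K(\psi)$, so the roots of $\bar g(\epsilon)$ are algebraic over $K(\psi)$. Hence so are the ratios of its coefficients. This says that every non-zero $\omega$-homogeneous component of $\bar g$ is equivalent to $\bar g$.

For $\theta'\ne\theta$ close to $\theta$, the form $\operatorname{in}_{\theta'}g$ is one of these components. So the class of $\operatorname{in}_\theta g$ is locally constant on $(0,1)$, and hence constant. The last claim follows by taking $\theta$ near $0$ and near $1$. ∎

Accordingly, $\omega$ and $\omega'$ in Lemma 2.4 are always understood to be integer weightings.

### 2.2 Robust lattices and isolating flags

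Traces are transitive: for $L'\subseteq L$ we have $\operatorname{tr}_{L'}\operatorname{tr}_LB=\operatorname{tr}_{L'}B$ up to a constant. So if $\Lambda$ is $c$-robust and $L$ has codimension $q\le c$, then $\operatorname{tr}_L\phi$ is a basis of a $(c-q)$-robust lattice of rank $s$ on $L$. This lattice need not be saturated.

Let $Y=(y_1,\dots,y_s)$ be part of a coordinate system. The *lowest term* of a polynomial in $Y$ is found by minimizing the exponent of $y_1$, then that of $y_2$, and so on. Its exponent vector defines a valuation $\operatorname{ord}_Y:E^*\to\mathbb Z^s$.

For a linear function $\ell$, $\operatorname{ord}_Y\ell$ is the $i$-th unit vector if $i$ is minimal with $\ell\in\operatorname{span}(y_1,\dots,y_i)$. It is $0$ if there is no such $i$. We call $Y$ an *isolating flag* if its members are among the $\ell_j$ and $b\mapsto\operatorname{ord}_Y\phi^b$ is injective.

**Lemma 2.5.** *Let $v_1,\dots,v_r$ be independent linear functions, and let $\Lambda$ be $(r+s-1)$-robust. Then there is an isolating flag $Y$ such that $(v,Y)$ is independent. Moreover, $(v,\phi)$ is independent.*

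*Proof.* Suppose that $y_1,\dots,y_i$ have been chosen, with $i<s$, and that their orders have rank $i$ on $\Lambda$. Let $L$ be their zero set, and let $a\neq0$ be in the kernel of these orders.

By robustness, the trace of $\ell^a$ on $L\cap\{v=0\}$ is non-constant. Hence $\operatorname{tr}_L\ell^a$ has a linear factor, with non-zero exponent, that is not a function of $v$. Let $y_{i+1}$ be an $\ell_j$ that restricts to this factor. The $(i+1)$-st order of $\ell^a$ is that exponent, so the rank increases.

For the last claim, note that $\operatorname{ord}_Y$ vanishes on $K(v)^*$ and takes distinct values on the $\phi^b$. ∎

**Lemma 2.6.** *Let $\Lambda$ be $2s$-robust. If a monomial $B$ is algebraic over $K(\phi)$, then $B^m=\alpha\phi^b$ for some $m\ge1$, $\alpha\in K^*$ and $b\in\mathbb Z^s$.*

*Proof.* Let $Y$ be an isolating flag and let $L=\{Y=0\}$. After replacing $B$ by some $B^m\phi^{-b}$, we may assume that $\operatorname{ord}_YB=0$. We show that $B$ is constant.

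The lowest term of $B$ is a constant multiple of $\operatorname{tr}_LB$. If it were non-constant, every non-zero polynomial in $B$ would have order $0$. The summands of a relation $\sum_bS_b(B)\phi^b=0$ would then have distinct orders, which is impossible. So $\operatorname{tr}_LB$ is constant.

Suppose that $B$ has a factor $\ell_j\notin K[Y]$, and put $L'=L\cap H_j$. In the decomposition (2) along $L'$, the part $B'$ is non-constant and $B''$ is constant. By Lemma 2.5, $\operatorname{tr}_{L'}\phi$ is independent. So $\operatorname{in}_{L'}(B,\phi)$ is independent, contradicting Lemma 2.1.

Hence $B\in K(Y)$. Since $(Y,\phi)$ is independent, $B$ is constant. ∎

## 3 Algebraic Functions of the Gates

The goal of this section is to show that robust gates have no algebraic functions other than the obvious ones. Let $\tilde E$ be the field obtained from $E$ by adjoining all roots of all linear functions.

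**Theorem 3.1.** *If $\Lambda$ is $2s$-robust, then the algebraic closure of $K(\phi)$ in $\tilde E$ is $K(\phi^{1/\infty})$.*

The idea is to degenerate $\phi$ until one of its coordinates can be rescaled freely, and then to use induction on $s$. The first lemma supplies the degeneration.

**Lemma 3.2.** *Let $\Lambda$ be $2s$-robust, with $s\ge1$. There are an integer weighting $\omega$ and a threshold $\theta>0$ such that:*

1. *$\omega(\phi)=0$, and $\operatorname{in}_\omega\phi$ is independent.*
2. *The flat $L$ defined by the coordinates of weight at least $\theta$ has $\operatorname{ord}_L\phi\ne0$ in $\mathbb Z^s$.*

*Proof.* Choose $H=H_j$ with $\operatorname{ord}_H\phi\ne0$. By Lemma 2.5, $(\phi,\ell_j)$ is independent. Lemma 2.3 gives a weighting and a flat $L\subseteq H$ of codimension at most $s+1$. If $\operatorname{ord}_L\phi\ne0$, we take $\theta=1$ and are done.

Otherwise, take coordinates $(y,z)$ for $L$ with $y_1=\ell_j$. The tuple $\phi''=\operatorname{tr}_L\phi$ is independent by Lemma 2.5. Give $\phi''_i$ the value $-\operatorname{ord}_H\phi_i$, and give a polynomial in $\phi''$ the least value of its terms. Extend this valuation to $K(z)$, first to a transcendence basis and then to the remaining finite extension. Multiply it by an integer $m\geq1$ to make it integral. Lemma 2.2 gives a weighting $\omega''$ on $L$ such that $\omega''(\phi'')=-m\operatorname{ord}_H\phi$ and $\operatorname{in}_{\omega''}\phi''$ is independent.

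Let $M$ be a positive integer larger than all weights of $\omega''$. Extend $\omega''$ to $\omega$ by giving $y_1$ the weight $M+m$ and the other $y_i$ the weight $M$. Then

$$\omega(\phi)=M\operatorname{ord}_L\phi+m\operatorname{ord}_H\phi+\omega''(\phi'')=0.$$

Each $\operatorname{in}_\omega\phi_i$ is a function of $y$ times $\operatorname{in}_{\omega''}\phi_i''$, so the tuple is independent. The threshold $\theta=M+m$ defines the flat $H$, as required. ∎

*Proof of Theorem 3.1.* Let $C$ be the algebraic closure of $K(\phi)$ in $\tilde E$. The case $s=0$ is clear. For $s\ge1$, take $\omega,\theta,L$ from Lemma 3.2 and put $\psi=\operatorname{in}_\omega\phi$. Change the basis of $\Lambda$ so that $\operatorname{ord}_L\phi_1\neq0$ and $\operatorname{ord}_L\phi_i=0$ for $i\ge2$.

Let $\xi$ be a coordinate of weight at least $\theta$. Let $K'$ be generated by the ratios of such coordinates together with all the remaining coordinates, so that $E=K'(\xi)$. The initial form of any linear function lies in $K'$ or in $\xi K'$. In particular $\psi_2,\dots,\psi_s\in K'$, and $\psi_1\in\xi^aK'$ with $a\ne0$. Put

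$$\Omega=\overline{K'}(\xi^{1/\infty})=\overline{K'}(\psi_1^{1/\infty}).$$

The substitution $x_i\mapsto\epsilon^{\omega(x_i)}x_i$ embeds $E$ in the Puiseux field $\bigcup_m\Omega((\epsilon^{1/m}))$. This field is perfect. By Hensel's lemma it also contains the roots of order prime to $p$ of the image of every linear function. So the embedding extends to $\tilde E$.

Since $\omega(\phi)=0$ and $\psi$ is independent, the $\epsilon$-adic valuation is trivial on $K(\phi)$. It is therefore trivial on the algebraic extension $C$. Taking constant terms gives a field embedding $C\to\Omega$ that sends $\phi$ to $\psi$. We identify $C$ with its image.

Let $K_1=K(\psi_2^{1/\infty},\dots,\psi_s^{1/\infty})$, and let $K_0\subseteq\overline{K'}$ be its algebraic closure. As $\psi_1$ is transcendental over $\overline{K'}$, the field $K_0(\psi_1^{1/\infty})$ is algebraically closed in $\Omega$. Thus

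$$K_1(\psi_1^{1/\infty})\subseteq C\subseteq K_0(\psi_1^{1/\infty}).$$

The field $K_1$ is perfect, so the outer extension is Galois with group $\operatorname{Gal}(K_0/K_1)$. By the Galois correspondence, $C=(C\cap K_0)(\psi_1^{1/\infty})$. The induction hypothesis for $\phi_2,\dots,\phi_s$ gives $C\cap K_0=K_1$. ∎

## 4 Irreducibility for Robust Gates

We now prove Theorem 3. Throughout this section $s\ge1$ and $\Lambda$ is $(4s+1)$-robust. The main step is the following.

**Theorem 4.1.** *If $g$ is vertical, then $g^m/B$ is algebraic over $K(\phi)$ for some $m\ge1$ and some monomial $B$.*

Fix an isolating flag $Y$ and let $L_0=\{Y=0\}$. Call a flat *admissible* if it lies in $L_0$ and has codimension at most $2s+1$ in $K^n$. For an admissible $L$ we use coordinates $(y,z)$ in which $y$ begins with $Y$, and we write $\operatorname{in}_L\phi=\phi'(y)\phi''(z)$ as in (2).

The traces $\phi''$ generate a $2s$-robust lattice on $L$. So they are independent, and Lemma 2.6 and Theorem 3.1 apply to them.

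### 4.1 Step 1: Factors along one flat

**Lemma 4.2.** *Let $g$ be vertical, let $L$ be admissible, and put $\psi=\operatorname{in}_L\phi$. Then for some $m\ge1$,*

$$\operatorname{in}_Lg^m\sim_\psi A(y)B(z),$$

*where $A$ is a monomial in the $\ell_j$ that vanish on $L$, and $B$ is a monomial in the restrictions to $L$ of the other $\ell_j$.*

*Proof.* Call these two kinds of products $y$-monomials and $z$-monomials. Let $\mathcal O''$ be $K[z]$ with the $z$-monomials inverted. Write $gh=P(\phi)$, and choose $y$-monomials $A_1,A_2$ that clear all denominators in $y$. By (1), the elements $G_1=A_1\operatorname{in}_Lg$ and $G_2=A_2\operatorname{in}_Lh$ of $\mathcal O''[y]$ satisfy

$$G_1G_2=A_1A_2\,P_0(\phi'\phi'').\tag{3}$$

Because $Y$ is isolating, the terms on the right have distinct lowest terms in $y$. So the lowest coefficient of (3) is a constant times some $(\phi'')^b$. It follows that the lowest coefficients $B_1,B_2$ of $G_1,G_2$ are units of $\mathcal O''$, that is, $z$-monomials. Put $\Phi_i=G_i/B_i$. Each $\Phi_i$ has a coefficient equal to $1$, and $\Phi_1\Phi_2$ has coefficients in $K[(\phi'')^{\pm1}]$.

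The coefficients of the $\Phi_i$ are therefore algebraic over $K(\phi'')$. By Theorem 3.1 they lie in $K(\tau)$, where $\tau=(\phi'')^{1/m}$ for some $m$. Gauss's lemma then places them in $K[\tau^{\pm1}]$.

Let $\eta=(\phi')^{1/m}$. In the ring $\overline{K(y)}[\tau^{\pm1}]$, the element $\Phi_1$ divides $P_0((\eta\tau)^m)$. The map $\tau\mapsto\eta\tau$ is an automorphism of this ring, and the irreducible factors of $P_0(t^m)$ over $K$ are absolutely irreducible. Hence

$$\Phi_1=a\cdot Q(\eta\tau),\qquad a\in\overline{K(y)}^{\,*},\quad Q\in K[t^{\pm1}].$$

The lowest coefficient of $\Phi_1$ *with respect to $\tau$* is a constant times $a\eta^\beta$, for some $\beta$. It is a polynomial in $y$ that divides the corresponding coefficient of $\Phi_1\Phi_2$, and the latter is a $y$-monomial. So $a\eta^\beta$, and hence $a^m$, is a $y$-monomial.

Finally, $Q(\eta\tau)$ is algebraic over $K(\psi)$, since $(\eta\tau)^m=\psi$. Therefore $\operatorname{in}_Lg^m\sim_\psi(a/A_1)^mB_1^m$. ∎

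### 4.2 Step 2: Gluing the flats together

We say that $g$ is *settled* at an admissible flat $L$ if $\operatorname{in}_Lg$ is algebraic over $K(\operatorname{in}_L\phi)$. By *adjusting* $g$ we mean replacing it by $g^m/B$, for some $m\geq1$ and some monomial $B$. This preserves verticality.

**Lemma 4.3.** *A vertical element can be adjusted so that it is settled at every admissible flat.*

*Proof.* By Lemma 4.2 we may assume that $g$ is settled at $L_0$.

We first record how two flats are compared. Suppose that $L\subseteq L'$ are admissible, that $g$ is settled at $L'$, and that $\operatorname{in}_Lg^m\sim_\psi A(y)B(z)$ as in Lemma 4.2. Choose the coordinates so that a subset of $y$ defines $L'$. The weightings of $L$ and $L'$ are then compatible. Put $\psi^*=\operatorname{in}_{L'}(\phi')\phi''$, and note that $(y,\psi^*)$ is independent. Lemmas 2.1 and 2.4 give

$$\operatorname{in}_{L'}(A)\,B\ \sim_{\psi^*}\ \operatorname{in}_{L'}\operatorname{in}_Lg^m\ \sim_{\psi^*}\ \operatorname{in}_L\operatorname{in}_{L'}g^m\ \sim_{\psi^*}\ 1.\tag{4}$$

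In particular, if $B=1$, then $\operatorname{in}_{L'}A$ is a function of $y$ that is algebraic over $K(\psi^*)$. It is therefore constant.

Take $L'=L_0$. By (4), $B(z)$ is algebraic over $K(y,\phi'')$, and hence over $K(\phi'')$. By Lemma 2.6, a power of $B$ is a constant times $(\phi'')^b$, and $(\phi'')^b\sim_\psi(\phi')^{-b}$. So we may absorb $B$ into $A$. For every admissible $L$ we thus obtain

$$\operatorname{in}_Lg^m\sim_\psi A_L(y),\qquad\text{with }\operatorname{in}_{L_0}A_L\text{ constant}.\tag{5}$$

By (2), the last condition means that no factor of $A_L$ vanishes identically on $L_0$, and that $A_L|_{L_0}$ is constant.

Let $\mathcal L$ be the finite set of hyperplanes of $L_0$ of the form $L_0\cap H_j$. Choose one exponent $m$ in (5) for all $L\in\mathcal L$, and replace $g$ by

$$g^m\Big/\prod_{L\in\mathcal L}A_L.$$

The factors of $A_L$ meet $L_0$ exactly in $L$. So for any other $L'\in\mathcal L$, the form $\operatorname{in}_{L'}A_L=A_L|_{L'}$ is constant. The new $g$ is therefore settled at $L_0$ and at every member of $\mathcal L$.

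Now let $L$ be any admissible flat, and apply (5) to the new $g$. Suppose that $A_L$ has a factor $\ell_j$. Then $L'=L_0\cap H_j$ belongs to $\mathcal L$ and contains $L$. By (4), $\operatorname{in}_{L'}A_L$ is constant. But by (2) it contains $\ell_j$ with the same non-zero exponent as $A_L$ does. This contradiction shows that $A_L$ is constant, so $g$ is settled at $L$. ∎

**Lemma 4.4.** *A vertical element $g$ that is settled at every admissible flat is algebraic over $K(Y,\phi)$.*

*Proof.* Otherwise $(\phi,g,Y)$ is independent. Lemma 2.3 then gives a weighting $\omega$ such that $\operatorname{in}_\omega g$ is transcendental over $K(\psi)$, where $\psi=\operatorname{in}_\omega\phi$. Its coordinates of positive weight define an admissible flat $L$.

Let $\delta$ be the $0/1$ weighting of $L$ in these coordinates, and put $\omega'=2\omega-\delta$. Then $\omega'$ and $\delta$ are compatible, and their average is $\omega$. By Lemmas 2.4 and 2.1,

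$$\operatorname{in}_\omega g\sim_\psi\operatorname{in}_{\omega'}\operatorname{in}_Lg\sim_\psi1,$$

which is a contradiction. ∎

*Proof of Theorem 4.1.* It remains to remove the dependence on $Y$. By Lemma 2.5 there is a second isolating flag $Y'$ such that $(Y,Y',\phi)$ is independent. Apply the last two lemmas to both flags. We get adjustments $g_1=g^m/B_1$ and $g_2=g^m/B_2$ that are algebraic over $K(Y,\phi)$ and $K(Y',\phi)$ respectively. The monomial $D=g_1/g_2$ is algebraic over $F_0=K(Y,Y',\phi)$.

Fix the values of $(Y,Y')$ at a general point of $K^{2s}$. On the resulting flat no $\ell_j$ vanishes identically, and the $\ell_j\notin K[Y,Y']$ remain non-constant and pairwise non-proportional. Also, $D$ remains algebraic over the restriction of $\phi$. By Lemma 2.6 on this flat, some $D^{e}\phi^{-b}$ involves only functions in $K[Y,Y']$. After further adjustment we may assume this of $D$ itself.

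The field $F_0$ is purely transcendental over $K(Y,\phi)$. So the minimal polynomial of $g_1$ over $F_0$ has coefficients in $K(Y,\phi)$, and similarly for $g_2$. Taking norms from $F_0(g_1)=F_0(g_2)$ to $F_0$, we find that a power of $D$ lies in $K(Y,\phi)^*\cdot K(Y',\phi)^*$. By unique factorization in $K[Y,Y',\phi]$, no linear factor of $D$ involves both $Y$ and $Y'$.

Write $D=D_1(Y)/D_2(Y')$. The minimal polynomial of $g_1/D_1=g_2/D_2$ over $F_0$ has coefficients in $K(Y,\phi)\cap K(Y',\phi)=K(\phi)$. This element is the required adjustment of $g$. ∎

### 4.3 Step 3: Proof of Theorem 3

Positive characteristic requires one more lemma.

**Lemma 4.5.** *Let $p>0$, let $\Lambda$ be saturated, and let $P$ be an irreducible Laurent polynomial. Then $P(\phi)$ is not a monomial times a $p$-th power.*

*Proof.* Suppose that $P(\phi)/B=\sum_bc_b\ell^{a_b}$ is a $p$-th power, where $b$ runs over the exponents of $P$. Let $\Gamma\subseteq\mathbb F_p^N$ be spanned by the $a_b$ modulo $p$. Then $\dim\Gamma\le s+1$. Also $\Gamma\ne0$, since otherwise saturation would make all exponents of $P$ congruent modulo $p$, and $P$ would be a unit times a $p$-th power.

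We select functions $y_1,y_2,\dots$ among the $\ell_j$ greedily. If some $a\in\Gamma$ vanishes at all selected indices, and $a_j\neq0$ for an $\ell_j$ that is not a polynomial in the selected functions, then we select $\ell_j$. This stops after at most $s+1$ steps. Let $L=\{y=0\}$, with coordinates $(y,z)$.

For $0\ne a\in\Gamma$, consider the vector

$$V(a)=\sum_ja_j\frac{\nabla_y\ell_j}{\ell_j}.$$

We claim that its part of lowest order along $L$ is non-zero and depends only on $y$. If $a_j\ne0$ for some $\ell_j$ vanishing on $L$, then this part is the sum over such $j$. It is non-zero because its poles are distinct. Otherwise $a$ vanishes at all selected indices. Then every $\ell_j$ with $a_j\ne0$ lies in $K[y]$, and $V(a)$ itself is non-zero and depends only on $y$.

Differentiating the $p$-th power gives $\sum_bc_b\ell^{a_b}V(a_b)=0$. The part of lowest order of this identity is a non-trivial linear relation over $K(y)$ among distinct products $(\operatorname{tr}_L\phi)^b$. This contradicts the independence of $\operatorname{tr}_L\phi$. ∎

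*Proof of Theorem 3.* We use induction on $s$. The case $s=0$ is empty. By Lemma 2.6, for $Q\in K(t)^*$, the element $Q(\phi)$ is a unit of $\mathcal O$ only if $Q$ is a unit of $K[t^{\pm1}]$.

We first show that non-associate irreducible $P,P'$ have coprime images. Suppose that a prime $g$ of $\mathcal O$ divides both $P(\phi)$ and $P'(\phi)$. For each $i$, eliminating $t_i$ gives a non-zero element of the ideal $(P,P')$ that does not involve $t_i$. So $g$ divides $P_i(\phi)$ for some irreducible $P_i$ that does not involve $t_i$. (For $s=1$ this is already impossible.) By induction, $P_i(\phi)$ is an associate of $g$. Hence all the $P_i$ are associates of one another. Then $P_1$ is, up to a unit, free of every variable, which is absurd.

Next, let $g$ be a prime factor of $P(\phi)$. By Theorems 4.1 and 3.1, some $g^m/B$ lies in $E\cap K(\phi^{1/m'})$. If $p>0$, we raise it to a power of $p$ so that $p\nmid m'$. Saturation and Kummer theory give

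$$[E(\phi^{1/m'}):E]=(m')^s=[K(\phi^{1/m'}):K(\phi)],$$

so this intersection is $K(\phi)$. Thus $g^m=B\cdot Q(\phi)$ with $Q\in K(t)$. Non-associate primes have coprime non-unit images, so $P$ is the only prime that occurs in $Q$. Consequently $P(\phi)=B'g^e$ for a monomial $B'$ and some $e\geq1$.

It remains to show that $e=1$. By Lemma 4.5, $p\nmid e$ when $p>0$. Suppose that a prime $q\ne p$ divides $e$. Then $P(\phi)$ has a $q$-th root in $\tilde E$. By Theorem 3.1, some $P(t^m)$ is a $q$-th power in $K(t)$.

If $m$ is invertible in $K$, then $P(t^m)$ is squarefree, because $t\mapsto t^m$ is étale on the torus. In general, $P(t^m)$ is a $p^j$-th power of a squarefree Laurent polynomial. In neither case is it a $q$-th power. ∎

## 5 Factoring $\Sigma\Pi\Sigma(k,d,\rho)$ Circuits

We return to an arbitrary field $\mathbb F$. We first show that any circuit becomes robust after a few linear forms are turned into coefficients. We then deduce Theorems 2 and 1.

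### 5.1 Making the gates robust

Let $\ell_1,\dots,\ell_N$ be pairwise non-proportional linear functions over $\mathbb F$, and let $W\subseteq\mathbb Q^N$ be a subspace of dimension $s$.

For a space $U$ of linear forms with basis $u$, choose coordinates $(u,x')$ and put $K_U=\overline{\mathbb F(u)}$. Let $J(U)=\{j:\ell_j\notin\mathbb F[u]\}$. The $\ell_j$ with $j\in J(U)$ are pairwise non-proportional linear functions of $x'$ over $K_U$. Let $W_U$ be the projection of $W$ to the coordinates in $J(U)$, and define the saturated lattice

$$\Lambda_U=W_U\cap\mathbb Z^{J(U)}.$$

**Lemma 5.1.** *For every $c$ and every $U_0$ there is $U\supseteq U_0$ such that $\Lambda_U$ is $c$-robust over $K_U$ and*

$$\dim U\le\dim U_0+2cs(s\log_2N+1).$$

*Proof.* Suppose that $\Lambda_U$ is not $c$-robust, as witnessed by a vector $a$ and a flat $L$. Divide the $\ell_j$ that are non-constant on $L$ into *classes*, according to proportionality on $L$. The entries of $a$ sum to zero on each class.

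Write $\ell^\circ$ for the part of $\ell$ that is linear in $x'$. Consider the vectors $\ell_j^\circ$ for which $\ell_j$ is constant on $L$, together with the vectors $\ell_i^\circ-\alpha\ell_j^\circ$ for which $\ell_i=\alpha\ell_j$ on $L$. They span a space of dimension at most $c$. Pick a basis among them, and add to $U$ the at most $2c$ forms $\ell_j^\circ$ that occur in it.

After this *round*, every function that was constant on $L$ lies in $\mathbb F[u]$. Two functions from the same class have become *parallel*, meaning that their homogeneous parts are proportional modulo $U$. Before the round they were not parallel, because distinct parallel hyperplanes are disjoint.

We bound the number of rounds. Let $U_0\subseteq\dots\subseteq U_m$ now denote any consecutive stages at which $\dim W_U$ has the same value $e\ge1$. Choose $w_1,\dots,w_e\in W$ that project to a basis of $W_{U_m}$, and hence of each $W_{U_h}$. Let

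$$S=\{(j_1,\dots,j_e)\in J(U_m)^e:\ \det(w_i(j_r))_{i,r}\neq0\}.$$

This set is non-empty. Write $I\approx_hI'$ if two tuples are entrywise parallel modulo $U_h$.

Fix $I=(j_1,\dots,j_e)\in S$ and $1\le h\le m$. Let $C_r$ be the class of $j_r$ in round $h$. Its members are parallel to $\ell_{j_r}$ modulo $U_h$, so $C_r\subseteq J(U_m)$. The witness of round $h$ is a non-trivial combination of the $w_i$ that sums to zero on every class. By multilinearity,

$$0=\det\Big(\sum_{j\in C_r}w_i(j)\Big)_{i,r}=\sum_{(j'_1,\dots,j'_e)\in C_1\times\dots\times C_e}\det\big(w_i(j'_r)\big)_{i,r}.$$

So $C_1\times\dots\times C_e$ contains a second tuple $I'\in S$. It satisfies $I'\approx_hI$ and $I'\not\approx_{h-1}I$.

Thus every $\approx_h$-class of $S$ contains at least two $\approx_{h-1}$-classes. It follows that $2^m\le|S|\le N^s$. Hence $\dim W_U$ drops at least once in every $s\log_2N+1$ rounds. The zero lattice is robust, so there are at most $s(s\log_2N+1)$ rounds. ∎

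### 5.2 Proof of Theorem 2

Let $U_0$ be spanned by the homogeneous parts of the $\tilde L_{i,j}$. There are at most $kd$ distinct functions $L_{i,j}$. Let $W$ be spanned by the differences of the exponent vectors of the products $\prod_jL_{i,j}$, so that $s\le k-1$. Lemma 5.1, with $c=4s+1$, gives a space $U$ of dimension at most $\rho^*$. Let $u$ be a basis of $U$, and put $K=K_U$ and $\Lambda=\Lambda_U$.

Let $\sigma$ be the substitution $T_j\mapsto\ell_j$. Call a polynomial in $K[T]$ *aligned* if its exponents lie in one coset of $\Lambda$. This is the same as being homogeneous for all weights orthogonal to $W_U$, so factors of aligned polynomials are aligned. The polynomial $\hat f$ is aligned. By Lemma 2.5,

$$\text{the products }\ell^e\text{, for }e\text{ in one coset of }\Lambda\text{, are linearly independent over }K.\tag{6}$$

**Over $K$.** Let $\hat g\in K[T]$ be aligned and irreducible. If it is a variable, then $\sigma\hat g$ is irreducible. Otherwise $\sigma\hat g$ is a monomial times $P(\phi)$, with $P$ irreducible. It is then irreducible in $\mathcal O$, by Theorem 3.

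For each $j$, some terms of $\hat g$ do not involve $T_j$. Their images do not cancel on $H_j$, because $\operatorname{tr}_{H_j}\phi$ is independent. So no $\ell_j$ divides $\sigma\hat g$, and $\sigma\hat g$ is irreducible in $K[x']$. Non-associate polynomials have non-associate images, again by Theorem 3.

**Over $\mathbb F(u)$.** Let $g\in\mathbb F(u)[x']$ divide $\sigma\hat g_i$. By the previous step, $g=\sigma\hat g$ for a divisor $\hat g$ of $\hat g_i$ in $K[T]$. By (6), the coefficients of $\hat g$ are the unique solution of a linear system over $\mathbb F(u)$. So $\hat g\in\mathbb F(u)[T]$, and it is either a unit or an associate of $\hat g_i$.

Hence $\sigma\hat g_i$ is irreducible over $\mathbb F(u)$. Different $\hat g_i$ are coprime over $K$, so their images are coprime as well. By Gauss's lemma, $\sigma\hat g_i=\Pi_ig_i$, where $\Pi_i\in\mathbb F[u]$ and the $g_i\notin\mathbb F[u]$ are irreducible and non-associate.

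**The content $\Pi_i$.** Let $\pi\in\mathbb F[u]$ be irreducible of degree at least two. We show that $\pi$ does not divide $\sigma\hat g_i$.

Write $\hat g_i=\sum_e\gamma_e(u)T^e$, and discard the terms with $\pi\mid\gamma_e$. Some terms remain, since $\hat g_i$ is irreducible. Take an isolating flag $Y$, and complete $(u,Y)$ to coordinates $(u,Y,z)$ over $\mathbb F$.

The remaining products $\gamma_e\ell^e$ have distinct values of $\operatorname{ord}_Y$. So the lowest coefficient of their sum is one $\gamma_e$ times a product of non-zero polynomials of degree at most one in $(u,z)$. This is not divisible by $\pi$. Hence $\Pi_i$ has only linear factors. ∎

### 5.3 Proof of Theorem 1

Let $g$ divide $f$. By Theorem 2, $g=\gamma(u)\,\hat g(u,\ell)$, where $\hat g$ divides $\hat f$ and $\gamma\in\mathbb F(u)$. The denominator of $\gamma$ divides $\Pi=\prod_i\Pi_i^{m_i}$, which has degree at most $d$. Thus

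$$g=\sum_e\gamma_e(u)\,\ell^e,\qquad\gamma_e\in\Pi^{-1}\mathbb F[u].$$

The exponents $e$ are non-negative, have sum at most $d$, and lie in an affine space of dimension at most $k-1$. Some set of at most $k-1$ coordinates determines them. So there are at most $\binom{d+k-1}{k-1}$ terms.

We remove the division by the standard truncation and interpolation argument (cf. [Str73]). Choose $\alpha\in\mathbb F^r$ with $\Pi(\alpha)\ne0$, and put $\tilde u=u-\alpha$. Let $\tilde\gamma_e$ be the Taylor expansion of $\gamma_e$ in $\tilde u$, truncated at degree $d$, and set

$$G(\tilde u,x')=\sum_e\tilde\gamma_e\,\ell^e.$$

Then $\deg G\le2d$, and $g$ is the part of $G$ of degree at most $d$ in $\tilde u$. Hence $g$ is a linear combination of the polynomials $G(\theta\tilde u,x')$, for any $2d+1$ distinct values $\theta\in\mathbb F$.

This is a $\Sigma\Pi\Sigma(k^*,2d,\rho^*)$ circuit. Expanding each $\tilde\gamma_e$ into at most $(d+1)^{\rho^*}$ terms gives the ordinary depth-3 circuit. ∎

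## 6 Applications and Limitations

*Proof of Corollary 4.* Apply Theorem 2 with $k=2$ and $\rho=0$. The assumption on $\Delta$ guarantees that some linear function stays outside $\mathbb F[u]$. So $\hat f=c_1(u)T^{a_1}+c_2(u)T^{a_2}$, where $a_1\ne a_2$ and the two terms are coprime.

Let $e$ be the gcd of the entries of $a_1-a_2$. After an invertible monomial change of variables, $\hat f$ becomes a unit times $t^e+c_2/c_1$ over $\mathbb F(u)$. For each prime $q\mid e$, some linear factor of $c_1c_2$ has multiplicity not divisible by $q$.

By Capelli's theorem [Lan02, VI.9.1], $t^e-a$ is irreducible unless $a$ is a $q$-th power for a prime $q\mid e$, or $4\mid e$ and $a$ is $-4$ times a fourth power. Both exceptions are excluded here. So $\hat f$ is irreducible, and $M_1+M_2=\Pi_1g_1$. ∎

*Proof of Corollary 5.* We may assume that $g\ne0$. Apply Theorem 2 to $f=g^m$. The $g_i$ are non-associate and lie outside $\mathbb F[u]$, so $m$ divides every $m_i$. Thus $\hat f=c(u)\hat g^m$ for some $\hat g$. The rational function $c_0=g/\hat g(u,\ell)$ satisfies $c_0^m=c$, so it lies in $\mathbb F[u]$. Hence $g$ is the image of $c_0\hat g$, and $(c_0\hat g)^m=\hat f$ has at most $k$ terms in $T$.

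Make $c_0\hat g$ univariate in $T$ by a Kronecker substitution, and embed the field generated by its coefficients in $\mathbb C$. If it has at least two terms, then its $m$-th power has a non-zero root of multiplicity at least $m$. By a Vandermonde argument this forces $m<k$.

Schinzel's theorem [Sch87] states that the number of terms of $h\in\mathbb C[t]$ is bounded in terms of $m$ and the number of terms of $h^m$ (see [SZ09] for a better bound). This gives $\kappa(k)$. ∎

We end with three examples showing that the main features of the bounds cannot be removed.

**Example 6.1 (the logarithm in Theorem 2).** Over any field, let

$$f=\prod_{|S|\text{ even}}\Big(y+\sum_{i\in S}x_i\Big)-\prod_{|S|\text{ odd}}\Big(y+\sum_{i\in S}x_i\Big),$$

where $S$ ranges over the subsets of $\{1,\dots,m\}$. Here $d=2^{m-1}$, and every $x_i$ divides $f$.

Suppose that $u$ satisfies the conclusion of Theorem 2 and does not span all the variables. Then $\hat f$ is irreducible, as in the proof of Corollary 4. So at most one $x_i$ lies outside $\mathbb F[u]$, and $r\ge m-1=\log_2d$.

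**Example 6.2 (the logarithm in Corollary 4).** Over $\overline{\mathbb F}_p$, let $m\geq1$ and

$$\mathcal A(x)=\prod_{a\in\mathbb F_p^m}(x+a\cdot v).$$

This polynomial is additive in $x$. For $\alpha\notin\mathbb F_p$ and $\beta=1-\alpha$,

$$\mathcal A(x)\mathcal A(x+y)+\alpha\beta\,\mathcal A(y)^2=\big(\mathcal A(x)+\alpha\mathcal A(y)\big)\big(\mathcal A(x)+\beta\mathcal A(y)\big).$$

The two gates on the left have degree $2p^m$ and are at distance $m+2$.

Neither polynomial on the right has a linear factor. Indeed, suppose that $x+\gamma y+a\cdot v$ divides the first. Setting $v=0$ gives $\gamma^{p^m}=\alpha$, so $\gamma\notin\mathbb F_p$. Setting $y=0$ gives $a\in\mathbb F_p^m$. Invariance under $y\mapsto y+v_1$ gives $a_1+\gamma\in\mathbb F_p$ as well, a contradiction. The second polynomial is treated in the same way.

**Example 6.3 (the top fan-in in Theorem 1).** Let $A$ and $B$ be products of $m^4$ variables each, all distinct. Then $A^m-B^m$ has two gates and degree $d=m^5$. We claim that, for large $m$, its factor

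$$g=\sum_{i<m}A^iB^{m-1-i}$$

has no $\Sigma\Pi\Sigma(m-1,2d,m^2)$ circuit.

Otherwise, subtract such a circuit from this expression for $g$, and choose $u$ for the difference as in Section 5.2. Then $r=O(m^3\log m)<m^4$, so some variable of $A$ stays outside $\mathbb F[u]$. The $m$ terms of $g$ therefore have distinct exponents in $T$. By (6), they cannot be cancelled by $m-1$ gates. So the top fan-in in Theorem 1 must grow at least like $d^{1/5}$, already for $k=2$.
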